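\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Sol}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\tw}{\operatorname{\mathsf{tw}}}
\newcommand{\size}{\operatorname{\mathsf{size}}}
\newcommand{\pos}{\operatorname{\mathsf{pos}}}
\newcommand{\var}{\operatorname{\mathsf{var}}}
\newcommand{\cost}{\operatorname{\mathsf{cost}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ctc}{$\{\cup,\times\}$-circuit}

\title{Self-Join-Free Queries over Large Constant Domains:\\
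Treewidth $k$ Guarantees Factorisation Size $2^{\Theta(k/\sqrt{\log k})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a domain of size $d$, the result of a join query of treewidth $k$ can be stored in a \ctc{}, or \emph{d-representation}, of size roughly $d^{k+1}$. Berkholz and Vinall-Smeeth showed that every query of bounded arity needs an exponent linear in $k$. Their proof requires a domain that is exponential in $k$. We determine how much of their bound survives when the domain size is a sufficiently large constant.

There is a constant $d_0$ such that, for all $d\ge d_0$, every self-join-free query of treewidth $k$ has a database with $d$ elements on which every circuit has size $d^{\Omega(k/\sqrt{\log k})}$. Conversely, for every large $k$ there is a self-join-free query of treewidth $k$ whose result has a circuit of size $2^{O(d^2k/\sqrt{\log k})}$ on \emph{every} database with $d$ elements. For each fixed $d\ge d_0$ the two bounds agree up to a constant factor in the exponent. We also show that a domain of size $O(k^2)$ suffices to force size $d^{\Omega(k)}$ for every self-join-free query. All results are unconditional.
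\end{abstract}

\section{Introduction}

The result of a join query is often far larger than the database it comes from. \emph{Factorised databases} therefore store it as a circuit that assembles the result tuples by unions and Cartesian products~\cite{OZ15}. Such \emph{\ctc s} are the multi-valued counterpart of the DNNF circuits of knowledge compilation. For queries of bounded arity on large databases, their worst-case size is governed by the treewidth of the query. In knowledge compilation and constraint satisfaction, however, it is usually the query that is large, while each variable has only a few possible values. This leads to our question: \emph{what circuit size does treewidth force when the domain is fixed?}

The following example shows the difficulty. On a small domain, using many atoms at once can make the result simple.

\begin{example}\label{ex:biclique}
The query $\bigwedge_{i,j\in[t]}R_{ij}(x_i,y_j)$ has treewidth $t$. Take the domain $\{0,1\}$ and let each $R_{ij}$ contain all pairs except $(1,1)$. The result is
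\[
\bigl(\{0\}^t\times\{0,1\}^t\bigr)\;\cup\;\bigl(\{0,1\}^t\times\{0\}^t\bigr),
\]
which has a circuit of size $O(t)$. Now keep this relation only on the edges of a cubic bipartite expander, and let all other atoms allow every pair. Then every circuit has size $2^{\Omega(t)}$~\cite{ACMS20}. The hard database is the one that switches off almost all atoms.
\end{example}

We identify a query with a relational structure $\A$, a database with a structure $\B$, and the result with the set $\Hom(\A,\B)$ of homomorphisms. The query is \emph{self-join-free} if each relation of $\A$ has exactly one tuple, so that each atom can be interpreted separately. Let $\size(\A,d)$ be the size of a smallest \ctc{} for $\Hom(\A,\B)$, maximised over all $\B$ with at most $d$ elements.

If $\A$ has treewidth $k$, dynamic programming gives $\size(\A,d)\le |A|^{O(1)}d^{k+1}$, see~\cite{OZ15}. Improving on their earlier work~\cite{BV23}, Berkholz and Vinall-Smeeth~\cite{BV25} proved a lower bound of $\|\B\|^{\Omega(k)}$ for every $\A$ of bounded arity and suitable large $\B$. Their hard databases are random graphs of density $1/2$, and their estimate loses a factor $2^{\Theta(|A|^2)}$. It thus takes effect only when the domain is exponential in $k$. Schoell and Vinall-Smeeth~\cite{SV26} have since obtained finer lower bounds in the data complexity setting, using pursuit-evasion games.

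For a fixed domain, Amarilli, Capelli, Monet and Senellart~\cite{ACMS20} proved a $2^{\Omega(k)}$ lower bound when the arity and the degree are bounded. Together with the degree-3 treewidth sparsifiers of Chekuri and Chuzhoy~\cite{CC15}, this gives $\size(\A,2)\ge 2^{\Omega(k/\operatorname{polylog}k)}$ for every self-join-free $\A$. Our first main theorem reduces the loss to $\sqrt{\log k}$ once the domain exceeds an absolute constant. It places no restriction on the arity or the degree.

\begin{theorem}\label{thm:lower}
There are constants $d_0$ and $\varepsilon>0$ such that every self-join-free structure $\A$ of treewidth $k\ge2$ satisfies
$\size(\A,d)\ge d^{\,\varepsilon k/\sqrt{\log k}}$ for all $d\ge d_0$.
\end{theorem}

One might expect that the remaining loss can be removed, as it can for large domains. Our second main theorem shows that it cannot be reduced by more than a constant factor.

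\begin{theorem}\label{thm:upper}
For every sufficiently large $k$ there is a connected graph $\G_k$ of treewidth $k$ with at most $14k$ vertices and the following property. Every structure $\A$ whose Gaifman graph is a subgraph of $\G_k$ satisfies
$\size(\A,d)\le 2^{O(d^2k/\sqrt{\log k})}$ for all $d\ge2$. The implied constant is absolute, and the circuits can be taken to be formulas.
\end{theorem}

Applying Theorem~\ref{thm:upper} to the query with one relation symbol for each edge of $\G_k$ gives a tight bound.

\begin{corollary}\label{cor:tight}
Fix $d\ge d_0$. The minimum of $\size(\A,d)$ over all self-join-free structures $\A$ of treewidth $k$ is $2^{\Theta(k/\sqrt{\log k})}$.
\end{corollary}

So the linear exponent of~\cite{BV25} needs a domain that grows with $k$. It does not need an exponential one.

\begin{theorem}\label{thm:poly}
Every self-join-free structure $\A$ of treewidth $k\ge2$ satisfies $\size(\A,d)\ge \bigl(\frac{d}{32k}\bigr)^{k/6}$ for all $d\ge32k$. In particular, $\size(\A,d)\ge d^{k/12}$ for all $d\ge(32k)^2$.
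\end{theorem}

\paragraph{Techniques}
The lower bounds follow the plan of~\cite{BV25}: use relations without large bicliques, and bound the rectangles that split a highly connected set evenly. We show that this works with $O(D)$ domain elements if only a $D$-degenerate subgraph of the query is switched on. To find such a subgraph with $D$ constant, we first obtain a fractional one from the structure theorem of Arora, Rao and Vazirani~\cite{ARV09}. We then round it using the solution of the Kadison--Singer problem~\cite{MSS15,KLS20}.

Most of the work goes into Theorem~\ref{thm:upper}, where we must handle all databases at once. We place the vertices of $\G_k$ at points of the cube $\{0,1\}^m$, with $m=\Theta(\log k)$, and the circuit splits the variables along coordinates of the cube. Each vertex on one side of the bipartite graph $\G_k$ has its own ranking of the coordinates. An edge may change a set of coordinates only if their ranks sum to $O(m)$. This leaves enough edges for the treewidth to be linear in the number of vertices.

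Two further steps make a coordinate cut cheap. First, we give $\G_k$ large girth. We show that then, after fixing the values of a few variables, sampling all variables independently from their marginals violates only $O(d^2k)$ constraints in expectation. This replaces branching in the style of the sparsification lemma~\cite{IPZ01}, which would spend $2^{\Omega(k)}$ branches to reach constant degree. Second, we use the marginals and the rankings to sample a rectangle that contains a $2^{-O(d^2k/\sqrt m)}$ fraction of the solutions.

\paragraph{Further related work}
Rectangle covers were brought into knowledge compilation by Bova, Capelli, Mengel and Slivovsky~\cite{BCMS16}. The factor $\sqrt{\log k}$ also appears in the treewidth approximation of Feige, Hajiaghayi and Lee~\cite{FHL08}, which likewise builds on~\cite{ARV09}. Marx~\cite{Marx10} applies linear programming duality to highly connected sets in order to prove conditional lower bounds for the decision problem. His question whether one can beat treewidth concerns unbounded domains, so Theorem~\ref{thm:upper} does not answer it. Our example rests on a gap between vertex cuts and weighted edge cuts. Kwok, Lau and Tung~\cite{KLT22} exhibit a related gap, between vertex expansion and reweighted eigenvalues, on proximity graphs of spheres.

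Several ingredients of the upper bound come from elsewhere. Fixing variables to reduce correlations is due to Montanari~\cite{Mon08} and to Raghavendra and Tan~\cite{RT12}. Barak, Raghavendra and Steurer~\cite{BRS11} combine it with a bound on the number of large eigenvalues. The coupling in Lemma~\ref{lem:reach} follows the transportation method of Marton~\cite{Mar86} and Talagrand~\cite{Tal96}. Sampling a random rectangle is in the spirit of the protocol of H{\aa}stad and Wigderson~\cite{HW07} for the disjointness of small sets.

\section{Preliminaries}

\paragraph{Functions and Sets}
Let $[n]=\{1,\dots,n\}$. The symbols $\log$ and $\ln$ denote the binary and the natural logarithm. For functions $f,g$ with disjoint domains, $f\times g$ is their common extension. For sets of such functions we put $S\times T=\{f\times g\mid f\in S,\ g\in T\}$.

\paragraph{Graphs and Treewidth}
Graphs are finite and simple. A graph is \emph{$D$-degenerate} if its vertices can be ordered so that each has at most $D$ earlier neighbours. This holds whenever every subgraph has average degree at most $D$. An edge \emph{crosses} a partition $(X,Y)$ of the vertices if it has an endpoint on each side. Given a vertex set $W$, the partition is \emph{$W$-balanced} if each side contains at least $|W|/3$ vertices of $W$. The set $W$ is \emph{well-linked} if any two sets $S,T\subseteq W$ of equal size are joined by $|S|$ vertex-disjoint paths. We use treewidth through the following standard facts.

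\begin{lemma}[see \cite{Reed97,HW17}]\label{lem:tw}
Let $\G$ be a graph of treewidth $k$.
\begin{enumerate}
\item $\G$ is $k$-degenerate.
\item $\G$ has a well-linked set of size $k$.
\item For every vertex set $W$, the vertices can be partitioned into $(L,S,R)$ such that $|S|\le k+1$, no edge joins $L$ to $R$, and $|L\cap W|,|R\cap W|\le 2|W|/3$.
\end{enumerate}
\end{lemma}

\paragraph{Matrices and Probability}
For real symmetric matrices, $\|M\|$ is the operator norm, $\|M\|_F$ is the Frobenius norm and $\langle M,M'\rangle=\tr(MM')$. We write $M\preceq M'$ if $M'-M$ is positive semidefinite. The \emph{Laplacian} $L_w$ of non-negative edge weights $w$ is given by $x^{\top}L_wx=\sum_{uv}w(uv)(x_u-x_v)^2$. Entropy is measured in nats. We use Pinsker's inequality $\|\mu-\nu\|_1^2\le2\,\mathrm{KL}(\mu\,\|\,\nu)$. We also use the Chernoff bound: a sum of independent indicators with mean at most $\lambda$ is at least $a$ with probability at most $(e\lambda/a)^a$.

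\paragraph{Structures and Homomorphisms}
A \emph{structure} $\A$ has a finite universe $A$ and a relation $R^{\A}$ on $A$ for each symbol $R$ of a finite signature. Its total number of tuples is $\|\A\|$. A \emph{homomorphism} from $\A$ to $\B$ is a map $A\to B$ that sends each tuple of each $R^{\A}$ into $R^{\B}$. Two distinct elements are adjacent in the \emph{Gaifman graph} of $\A$ if some tuple contains both. The treewidth of $\A$ is that of its Gaifman graph.

\section{Homomorphisms and $\{\cup,\times\}$-Circuits}

We work with the circuit model of~\cite{BV25}.

\begin{definition}
A \emph{\ctc} over $(A,B)$ is a directed acyclic graph with one sink. Each source carries a label $x\mapsto b$ with $x\in A$ and $b\in B$. Each other gate has two children and carries the label $\cup$ or $\times$. Let $\var(g)$ be the set of all $x$ that appear at a source below the gate $g$. The children $g_1,g_2$ of a $\times$-gate must satisfy $\var(g_1)\cap\var(g_2)=\emptyset$, and those of a $\cup$-gate must satisfy $\var(g_1)=\var(g_2)$.
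\end{definition}

A source computes the set containing the single map in its label. Every other gate applies its operation to the sets computed by its children, and the circuit computes the set at its sink. The \emph{size} of a circuit is its number of gates. A \emph{formula} is a circuit in which no gate has two parents. By convention, representing the empty set has size $0$.

\section{Lower Bounds via Rectangle Covers}

Let $(X,Y)$ be a partition of $A$. A \emph{rectangle} with this partition is a set $S\times T$, where $S$ consists of functions on $X$ and $T$ of functions on $Y$. It is \emph{$W$-balanced} if $(X,Y)$ is. The next statement is the weighted rectangle lemma of~\cite{BV25}, for the weight function $X\mapsto|X\cap W|$.

\begin{lemma}[\cite{BCMS16,BV25}]\label{lem:rect}
Let $W\subseteq A$ with $|W|\ge2$. If $\Hom(\A,\B)$ has a \ctc{} of size $s$, then it is a union of at most $s$ rectangles, each of which is $W$-balanced.
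\end{lemma}

In~\cite{BV25} the size of a rectangle is compared with the number of all homomorphisms. We instead measure rectangles under a random greedy assignment. This removes the dependence on the number of variables.

\begin{lemma}\label{lem:hard}
Let $\A$ be self-join-free, let $\F$ be a $D$-degenerate spanning subgraph of its Gaifman graph with $D\ge1$, and let $W\subseteq A$ with $|W|\ge2$. Suppose that for every $W$-balanced partition, at least $\tau$ vertices are needed to cover the crossing edges of $\F$. Then $\size(\A,d)\ge\bigl(\frac{d}{32D}\bigr)^{\tau/2}$ for all $d\ge32D$.
\end{lemma}

\begin{proof}
Put $r=\lfloor d/(2D)\rfloor\ge d/(4D)$ and $a=d\sqrt{2/r}$. Let $Z\subseteq[d]^2$ be the union of the graphs of $r$ independent uniform permutations of $[d]$. For fixed $S,T\subseteq[d]$ of size at least $a$, the set $Z$ misses $S\times T$ with probability at most $(1-a/d)^{ar}\le e^{-2d}$. There are at most $4^d<e^{2d}$ such pairs. So we can fix $Z$ to meet $S\times T$ for all of them.

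Order $A$ so that each vertex has at most $D$ earlier neighbours in $\F$. For each edge $uv$ of $\F$ with $u$ earlier than $v$, impose the constraint $(h(u),h(v))\notin Z$ on maps $h\colon A\to[d]$. Define $\B$ on $[d]$ as follows. If $R^{\A}=\{\bar x\}$, then $R^{\B}$ consists of the tuples $h(\bar x)$ for all $h$ that satisfy the constraints between entries of $\bar x$. Every edge of $\F$ lies within some tuple, so $\Hom(\A,\B)$ is exactly the set of maps that satisfy all constraints.

Sample a homomorphism $h$ by going through the vertices in order, giving each a uniform value among those allowed by its earlier neighbours. At least $d-Dr\ge d/2$ values are always allowed.

Let $\R\subseteq\Hom(\A,\B)$ be a $W$-balanced rectangle and put $\R_v=\{g(v)\mid g\in\R\}$. If an edge $uv$ of $\F$ crosses the partition, then every pair in $\R_u\times\R_v$ occurs in a member of $\R$. By the choice of $Z$, one of $\R_u,\R_v$ has fewer than $a$ elements. Hence the vertices $v$ with $|\R_v|<a$ cover the crossing edges, and there are at least $\tau$ of them. For each of them, $h(v)\in\R_v$ has probability at most $2a/d\le\sqrt{32D/d}\le1$, whatever the earlier values are. Thus $\Pr[h\in\R]\le(32D/d)^{\tau/2}$, and Lemma~\ref{lem:rect} gives the claim.
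\end{proof}

This already settles the case of polynomial domains.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\F$ be the whole Gaifman graph. By Lemma~\ref{lem:tw} it is $k$-degenerate and has a well-linked set $W$ of size $k$. The sides of a $W$-balanced partition are joined by at least $k/3$ disjoint paths, and each path contains a crossing edge. Apply Lemma~\ref{lem:hard} with $D=k$ and $\tau=k/3$.
\end{proof}

\section{The Lower Bound for Constant Domains}

For Theorem~\ref{thm:lower} we need Lemma~\ref{lem:hard} with a constant $D$. We first find suitable edge weights and then make their support sparse. The \emph{weighted degree} of a vertex is the total weight of the edges at it.

\begin{theorem}[Arora, Rao and Vazirani {\cite[Theorem 1]{ARV09}}]\label{thm:arv}
There is a constant $c>0$ such that the following holds. Let $z_1,\dots,z_k$, with $k\ge2$, be unit vectors whose squared distances satisfy the triangle inequality and $\sum_{i<j}\|z_i-z_j\|^2\ge 8k^2/9$. Then there are sets $S,T\subseteq[k]$ of size at least $ck$ with $\|z_i-z_j\|^2\ge c/\sqrt{\log k}$ for all $i\in S$ and $j\in T$.
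\end{theorem}

\begin{lemma}\label{lem:weights}
Let $W$ be a well-linked set of size $k\ge2$ in a graph $\G$. There are non-negative edge weights such that all weighted degrees are at most $1$ and the edges crossing any $W$-balanced partition have total weight $\Omega(k/\sqrt{\log k})$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the largest lower bound on the weight of all $W$-balanced cuts that can be achieved with weighted degrees at most $1$. This is the value of a linear program. By duality there are a probability distribution $\nu$ on $W$-balanced partitions and numbers $y_v\ge0$ with
\[
\sum_v y_v=\gamma\qquad\text{and}\qquad y_u+y_v\ge\rho(u,v)\ \text{ for every edge }uv,
\]
where $\rho(u,v)$ is the probability under $\nu$ that $u$ and $v$ are separated. Note that $\rho$ satisfies the triangle inequality.

For $v\in W$ define a unit vector $z_v$ with one entry for each partition $(X,Y)$. This entry is $\sqrt{\nu(X,Y)}$ if $v\in X$ and $-\sqrt{\nu(X,Y)}$ otherwise. Then $\|z_u-z_v\|^2=4\rho(u,v)$. Every $W$-balanced partition separates at least $2k^2/9$ pairs of $W$, so Theorem~\ref{thm:arv} applies. Shrink one of the resulting sets so that $|S|=|T|\ge ck$.

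There are $|S|$ disjoint paths from $S$ to $T$. On each path, the sum of $\rho$ over the edges is at least $c/(4\sqrt{\log k})$. It is also at most twice the sum of $y$ over the vertices. Hence $\gamma\ge c^2k/(8\sqrt{\log k})$.
\end{proof}

Every weighted graph has a spectral sparsifier with linearly many edges~\cite{BSS12}. We need more, namely that all subgraphs of the sparsifier are sparse. We use the known method of repeated halving by the Kadison--Singer theorem~\cite{MSS15}, with extra coordinates that control the out-degrees of an orientation. The following form of that theorem is a special case of the main result of~\cite{KLS20}.

\begin{theorem}[Kyng, Luh and Song \cite{KLS20}]\label{thm:ks}
Let $c_1,\dots,c_t$ be real vectors with $\sum_ic_ic_i^{\top}\preceq I$ and $\|c_i\|^2\le\delta$ for all $i$. Then there are signs $s_i\in\{-1,1\}$ with $\|\sum_is_ic_ic_i^{\top}\|\le4\sqrt\delta$.
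\end{theorem}

\begin{lemma}\label{lem:sparse}
There is a constant $D_0$ such that for all non-negative edge weights $w$ on a graph there are non-negative edge weights $w'$ on the same graph whose support is $2D_0$-degenerate and which satisfy $\frac12L_w\preceq L_{w'}\preceq2L_w$.
\end{lemma}

\begin{proof}
We first describe one round. Suppose that the support of $w$ is oriented with all out-degrees at most $D$, where $D\ge D_0$. For an edge $e$ of the support directed from $u$ to $v$, put $a_e=\sqrt{w(e)}\,L_w^{-1/2}(\mathbf 1_u-\mathbf 1_v)$, with the inverse taken on the image of $L_w$. Then $\sum_ea_ea_e^{\top}\preceq I$. Call $e$ \emph{heavy} if $\|a_e\|^2>D^{-1/2}$ and \emph{light} otherwise.

For a vertex set $U$, the matrix $\sum_{e\subseteq U}a_ea_e^{\top}$ has norm at most $1$ and rank at most $|U|$. Its trace is therefore at most $|U|$, so $U$ spans at most $\sqrt D\,|U|$ heavy edges. Thus the heavy edges form a $2\sqrt D$-degenerate graph, and we can reorient them with out-degrees at most $2\sqrt D$.

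For a light edge $e$ with tail $u$, form the concatenated vector $c_e=\frac1{\sqrt2}\bigl(a_e,\,D^{-1/2}\mathbf 1_u\bigr)$. Then $\|c_e\|^2\le D^{-1/2}$, and for all vectors $x,y$,
\[
\sum_{e\text{ light}}\langle c_e,(x,y)\rangle^2\le\sum_e\langle a_e,x\rangle^2+\frac1D\sum_ey_{\mathrm{tail}(e)}^2\le\|x\|^2+\|y\|^2,
\]
where all sums range over light edges. Take signs $s_e$ from Theorem~\ref{thm:ks}. The two diagonal blocks of $\sum_es_ec_ec_e^{\top}$ give
\[
\Bigl\|\sum_{e}s_ea_ea_e^{\top}\Bigr\|\le8D^{-1/4}
\qquad\text{and}\qquad
\Bigl|\sum_{e:\,\mathrm{tail}(e)=u}s_e\Bigr|\le8D^{3/4}\ \text{ for every }u.
\]
Multiply the weight of each light edge by $1+s_e\in\{0,2\}$. By the first bound, the new Laplacian lies between $(1-8D^{-1/4})L_w$ and $(1+8D^{-1/4})L_w$. By the second, the new support has out-degrees at most $D/2+4D^{3/4}+2\sqrt D$. This is at most $2D/3$ if $D_0$ is large enough.

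Start with any orientation and with $D$ equal to the number of vertices. While $D\ge D_0$, perform a round and replace $D$ by $2D/3$. The errors $8D^{-1/4}$ sum to at most $8D_0^{-1/4}\sum_{i\ge0}(2/3)^{i/4}$, which is at most $1/2$ if $D_0$ is large enough. So the final Laplacian lies between $\frac12L_w$ and $2L_w$. The final out-degrees are below $D_0$, so every subgraph of the support has average degree below $2D_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a well-linked set $W$ of size $k$ in the Gaifman graph. Let $w$ be given by Lemma~\ref{lem:weights}, let $w'$ be given by Lemma~\ref{lem:sparse}, and let $\F$ be the support of $w'$. Evaluating the Laplacians on indicator vectors shows that $w'$ has weighted degrees at most $2$ and that every $W$-balanced cut has $w'$-weight $\Omega(k/\sqrt{\log k})$. Covering the edges of $\F$ in such a cut therefore needs $\tau=\Omega(k/\sqrt{\log k})$ vertices. Put $d_0=(64D_0)^2$. For $d\ge d_0$, Lemma~\ref{lem:hard} gives $\size(\A,d)\ge(d/(64D_0))^{\tau/2}\ge d^{\tau/4}$.
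\end{proof}

\section{A Matching Upper Bound}

We now turn to Theorem~\ref{thm:upper}. We begin with two lemmas on random assignments, then construct the graph, and finally build the circuits.

\subsection{Preliminaries to the Proof}

Let $U$ be a non-empty set of variables and let $d\ge2$. A \emph{literal} is a pair $(u,a)\in U\times[d]$, and a map $h\colon U\to[d]$ \emph{uses} it if $h(u)=a$. For a non-empty set $\Sol\subseteq[d]^U$, let $\Gamma(\Sol)$ be the covariance matrix of the indicators of the literals when $h$ is uniform in $\Sol$. The first lemma is the pinning argument of~\cite{Mon08,RT12}.

\begin{lemma}\label{lem:pin}
For every non-empty $\Sol\subseteq[d]^U$ and every integer $t\ge1$ there is a set $\Sol'\subseteq\Sol$ with $|\Sol'|\ge d^{-t}|\Sol|$ and $\|\Gamma(\Sol')\|_F^2\le4|U|^2(\ln d)/t$.
\end{lemma}

\begin{proof}
Let $h$ be uniform in $\Sol$. Let $H_i$ be the average of the entropy $H(h(u)\mid h(v_1),\dots,h(v_i))$ over all $u,v_1,\dots,v_i\in U$. Since $H_0\le\ln d$ and $H_t\ge0$, some $i<t$ has $H_i-H_{i+1}\le(\ln d)/t$. This difference is the average of the mutual information $I(h(u);h(v)\mid h(v_1),\dots,h(v_i))$. Hence some set $T$ of at most $t-1$ variables satisfies
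\[
\sum_{u,v\in U}I\bigl(h(u);h(v)\bigm| h|_T\bigr)\le|U|^2(\ln d)/t.
\]
Partition $\Sol$ into at most $d^{t-1}$ classes according to $h|_T$. Within a class, the $(u,v)$-block of the covariance matrix is the joint distribution of $(h(u),h(v))$ minus the product of its marginals. By Pinsker's inequality its squared Frobenius norm is at most twice the mutual information. So $\|\Gamma\|_F^2$ is at most $2|U|^2(\ln d)/t$ on average over the classes, weighted by size. By Markov's inequality, the classes that satisfy the claimed bound contain at least half of $\Sol$. Let $\Sol'$ be the largest of them.
\end{proof}

The second lemma is where girth is used. In a random independent set, adjacent vertices are negatively correlated. If the graph has no short cycles, then these correlations can sum to much more than the number of vertices only when the whole covariance matrix is large.

\begin{lemma}\label{lem:girth}
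Let $\F$ be a graph with at most $N$ vertices, maximum degree at most $\Delta$ and no cycle of length at most $2\ell$, where $\Delta,\ell\ge1$. Consider a random independent set of $\F$ whose indicator vector has mean $p$ and covariance matrix $\Gamma$. Then
\[
\Phi:=\sum_{uv\in E(\F)}p_up_v\;\le\;9N+10\Delta\,2^{-\ell}\sqrt N\,\|\Gamma\|_F .
\]
\end{lemma}

\begin{proof}
Put $q_v=p_v+1/\Delta$ and let $K$ be the diagonal matrix with entries
\[
K_v=\frac4{q_v}+\frac14\sum_{u:\,uv\in E(\F)}q_u\;\le\;5\Delta .
\]
Let $M$ be the adjacency matrix of $\F$ and put $\hat M=K^{-1/2}MK^{-1/2}$.

We first show that $\tr\hat M^{2\ell}\le N$. Let $T$ be a subtree of $\F$, rooted arbitrarily, and let $x$ be a real vector. If $u$ is the parent of $v$, then $2|x_ux_v|\le\frac4{q_v}x_v^2+\frac{q_v}4x_u^2$. Every vertex has at most one parent, so summing gives $2\sum_{uv\in E(T)}|x_ux_v|\le x^{\top}Kx$. Thus the matrix $\hat M_T$, obtained from $\hat M$ by keeping only the entries on edges of $T$, has norm at most $1$. Now fix a vertex $v$. A closed walk of length $2\ell$ from $v$ uses only edges with an endpoint at distance at most $\ell-1$ from $v$. These edges form a tree $T$, because there is no cycle of length at most $2\ell$. Hence $(\hat M^{2\ell})_{vv}=(\hat M_T^{2\ell})_{vv}\le1$, as required.

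Use the spectral decomposition to write $\hat M=M_1+M_2$, where $M_1$ collects the eigenvalues of absolute value at most $2$. Then
\[
\|M_1\|\le2\qquad\text{and}\qquad\|M_2\|_F^2\le2^{2-2\ell}\tr\hat M^{2\ell}\le2^{2-2\ell}N .
\]
The matrix $\Sigma=K^{1/2}\Gamma K^{1/2}$ is positive semidefinite and has $\|\Sigma\|_F\le5\Delta\|\Gamma\|_F$. Since $\Gamma_{vv}\le p_v$, we also have $\tr\Sigma\le\sum_vK_vp_v\le4N+(2\Phi+N)/4$. The endpoints of an edge $uv$ are never both chosen, so $\Gamma_{uv}=-p_up_v$. Therefore
\begin{align*}
2\Phi=-\langle M,\Gamma\rangle=-\langle\hat M,\Sigma\rangle
&\le2\tr\Sigma+\|M_2\|_F\|\Sigma\|_F\\
&\le9N+\Phi+10\Delta\,2^{-\ell}\sqrt N\,\|\Gamma\|_F .\qedhere
\end{align*}
\end{proof}

\subsection{Defining the Easy Queries}

Fix the constants $\eta=2^{-26}$ and $\kappa=80/\eta^2$. We make no attempt to optimise them.

\begin{definition}
A \emph{ranking} is a permutation $\pi$ of $[m]$. For $z,z'\in\{0,1\}^m$, the pair $(z,\pi)$ \emph{reaches} $z'$ if
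\[
\sum_{j:\,z_j\ne z'_j}\pi(j)\le\kappa m .
\]
\end{definition}

A pair reaches few points, which will allow large girth. Nevertheless a random pair is likely to reach any given dense set, which will give large treewidth.

\begin{lemma}\label{lem:reach}
\leavevmode
\begin{enumerate}
\item Every pair $(z,\pi)$ reaches at most $e^{2\sqrt{\kappa m}}$ points.
\item Let $Z\subseteq\{0,1\}^m$ with $|Z|\ge2^m/20$. A uniformly random pair $(z,\pi)$ reaches some point of $Z$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), put $\beta=1/\sqrt{\kappa m}$. The number of subsets of $[m]$ with sum at most $\kappa m$ is at most
\[
e^{\beta\kappa m}\prod_{i=1}^m\bigl(1+e^{-\beta i}\bigr)\le e^{\beta\kappa m+1/\beta}=e^{2\sqrt{\kappa m}} .
\]

For (2), draw $\xi_1,\dots,\xi_m$ uniformly from $[0,1]$, independently of each other and of $z$. Let $\pi(j)$ be the rank of $\xi_j$ in increasing order, so that $\pi$ is a uniform ranking. We build a point $z'\in Z$ one coordinate at a time. Given $z'_1,\dots,z'_{j-1}$, let $b_j$ be a most frequent $j$-th bit among the points of $Z$ with this prefix, and write its frequency as $(1+\theta_j)/2$. Set
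\[
z'_j=\begin{cases}b_j&\text{if }\xi_j\le\theta_j,\\ z_j&\text{otherwise.}\end{cases}
\]
The pair $(z_j,\xi_j)$ is independent of the prefix, so $z'_j=b_j$ has conditional probability $(1+\theta_j)/2$. Hence $z'$ is uniform in $Z$. The chain rule and Pinsker's inequality give $\sum_j\E[\theta_j^2]/2\le\ln(2^m/|Z|)\le\ln20$. Moreover, $z_j\ne z'_j$ holds exactly when $\xi_j\le\theta_j$ and $z_j\ne b_j$. Thus
\[
\E\sum_{j:\,z_j\ne z'_j}\xi_j=\sum_j\frac{\E[\theta_j^2]}4\le\frac{\ln20}2<2 .
\]
By Markov's inequality, the sum on the left is at most $4/\eta$ with probability at least $1-\eta/2$.

It remains to compare $\xi$ with $\pi$. Put $c=\eta/20$. The $i$-th smallest of the $\xi_j$ is below $ci/m$ with probability at most $\binom mi(ci/m)^i\le(ec)^i$. These bounds sum to less than $\eta/2$. So with probability at least $1-\eta/2$ we have $\pi(j)\le m\xi_j/c$ for all $j$. If both events occur, then $\sum_{j:z_j\ne z'_j}\pi(j)\le4m/(c\eta)=\kappa m$.
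\end{proof}

We now sample edges along the reachability relation and remove short cycles by Erd\H{o}s's deletion method~\cite{Erd59}.

\begin{lemma}\label{lem:graph}
There is a constant $C\ge1$ such that the following holds for all $m\ge1$ and all multiples $n\ge2^{Cm}$ of $2^m$. There is a bipartite graph $\G$ with sides $P$ and $Q$, with a position $\pos(v)\in\{0,1\}^m$ for every vertex $v$ and a ranking $\pi_u$ for every $u\in Q$, such that:
\begin{enumerate}
\item at most $2n/2^m$ vertices have any given position;
\item if $u\in Q$ is adjacent to $v\in P$, then $(\pos(u),\pi_u)$ reaches $\pos(v)$;
\item for some $\Delta,\ell\ge1$ with $2^\ell\ge20\Delta m$, all degrees are at most $\Delta$ and there is no cycle of length at most $2\ell$;
\item $\tw(\G)+1>n/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ and $Q$ each have $s=n/2^m$ vertices at every position, and put $b=400$. Each $u\in Q$ independently does the following. It draws a uniform ranking $\pi_u$. Then, for every point $z'$ reached by $(\pos(u),\pi_u)$, it draws $b$ vertices of $P$ at position $z'$, uniformly with replacement, and becomes adjacent to them. Properties (1) and (2) hold by construction. By Lemma~\ref{lem:reach}(1), degrees in $Q$ are at most $\Delta_0=be^{2\sqrt{\kappa m}}$. Put $\Delta=100\Delta_0$ and $\ell=\lceil\log(20\Delta m)\rceil$. Both $\log\Delta_0$ and $\ell$ are $O(\sqrt m)$.

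\emph{Large sets are adjacent.} Fix $Y\subseteq P$ with $|Y|\ge n/10$. Let $Z$ be the set of positions at which $Y$ has at least $s/20$ vertices. Then $|Z|\ge2^m/20$. The positions in $Q$ are evenly distributed. So by Lemma~\ref{lem:reach}(2), the expected number of vertices of $Q$ with no neighbour in $Y$ is at most $(\eta+(19/20)^b)n\le2\eta n$. By the Chernoff bound, this number is at least $n/10$ with probability at most $(20e\eta)^{n/10}\le4^{-n}$. A union bound over $Y$ shows that, with probability at least $1-2^{-n}$,
\begin{equation}\label{eq:joined}
\text{all sets }X\subseteq Q\text{ and }Y\subseteq P\text{ of size at least }n/10\text{ are joined by an edge.}
\end{equation}

\emph{Short cycles are rare.} For distinct $v,v'\in P$, let $\omega(v,v')$ be their expected number of common neighbours, and put $\omega(v,v)=0$. A given $u$ is adjacent to both with probability at most $(b/s)^2$, so $\omega(v,v')\le nb^2/s^2$. The distribution of the graph is invariant under translating all positions by a vector modulo $2$, and under permuting the vertices of $P$ at one position. Hence all vertices of $P$ have the same expected degree, which is at most $\Delta_0$ because $|P|=|Q|$. It follows that $\sum_{v'}\omega(v,v')\le\Delta_0^2$. Distinct vertices of $Q$ act independently, so the expected number of cycles of length $2i$ is at most
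\[
\sum_{v_1,\dots,v_i\in P}\omega(v_1,v_2)\cdots\omega(v_{i-1},v_i)\,\omega(v_i,v_1)
\le n\cdot\Delta_0^{2(i-1)}\cdot\frac{nb^2}{s^2}\le4^m\Delta_0^{2i}.
\]
The expected number of cycles of length at most $2\ell$ is thus at most $\ell\,4^m\Delta_0^{2\ell}=2^{O(m)}$. Choose $C$ so that this is at most $2^{Cm}/200$. Then there are at most $n/100$ such cycles with probability at least $1/2$.

\emph{Deleting vertices.} Fix an outcome with at most $n/100$ short cycles in which \eqref{eq:joined} holds. Delete one vertex from each short cycle. Also delete all vertices of degree above $\Delta$. These lie in $P$, and there are at most $n/100$ of them since there are at most $n\Delta_0$ edges. The remaining graph $\G$ satisfies (1)--(3) and \eqref{eq:joined}. Its sides, which we still call $P$ and $Q$, have at least $0.98n$ vertices each.

Suppose that $\tw(\G)+1\le n/5$, and take $(L,S,R)$ from Lemma~\ref{lem:tw}(3) with $W=Q$. Both $L$ and $R$ contain at least $|Q|/3-n/5\ge n/10$ vertices of $Q$. One of them contains at least $(|P|-n/5)/2\ge n/10$ vertices of $P$. By \eqref{eq:joined} some edge joins $L$ to $R$, a contradiction. This proves (4).
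\end{proof}

\subsection{Analysis}

Fix a graph $\G$ from Lemma~\ref{lem:graph} and an integer $d\ge2$. An \emph{instance} on a non-empty vertex set $U$ consists of a list $\Lambda_v\subseteq[d]$ for each $v\in U$ and a set of \emph{conflicts}. A conflict is a pair of literals $((u,a),(v,b))$, where $u\in Q\cap U$ and $v\in P\cap U$ are adjacent in $\G$. A \emph{solution} is a map that takes a value from each list and does not use both literals of any conflict.

A conflict \emph{crosses} the coordinate $j\in[m]$ if the positions of its two vertices differ in that coordinate. A \emph{$j$-box} is a choice of sublists $\Lambda'_v\subseteq\Lambda_v$ that omits at least one literal of every conflict crossing $j$. Splitting $U$ by the $j$-th coordinate of the position gives two smaller instances with these sublists. The set of solutions that lie in the box is the product of their solution sets. Our main lemma says that few boxes are needed.

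\begin{lemma}\label{lem:cover}
Consider an instance on $U$, and let $N\ge\max(|U|,m)$. Let $J\subseteq[m]$ with $|J|\ge m/2$. Then the solutions can be covered by $2^{O(d^2N/\sqrt m)}$ boxes, each of which is a $j$-box for some $j\in J$.
\end{lemma}

\begin{proof}
We show that for every non-empty set $\Sol$ of solutions, one such box contains at least a fraction
\[
\delta=\exp\bigl(-30\kappa d^2N/\sqrt m\bigr)
\]
of $\Sol$. This suffices. There are at most $d^N$ solutions, so choosing boxes greedily covers all of them in at most $\lceil(N\ln d+1)/\delta\rceil$ steps. This number has the claimed form because $\ln N\le\sqrt N\le N/\sqrt m$.

\emph{Step 1: the marginals give little weight to conflicts.} Apply Lemma~\ref{lem:pin} with $t=\lceil N(\ln d)/\sqrt m\rceil$. We obtain $\Sol'\subseteq\Sol$ with
\begin{equation}\label{eq:pinned}
|\Sol'|\ge\exp\bigl(-2d^2N/\sqrt m\bigr)\,|\Sol|\qquad\text{and}\qquad\|\Gamma(\Sol')\|_F^2\le4N\sqrt m .
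\end{equation}
From now on $h$ is uniform in $\Sol'$, and $p_x$ is the probability that $h$ uses the literal $x$.

For $a,b\in[d]$, let $\F_{ab}$ be the subgraph of $\G$ on $U$ whose edges are the pairs $uv$ for which $((u,a),(v,b))$ is a conflict. The random set
\[
\{u\in Q\cap U\mid h(u)=a\}\;\cup\;\{v\in P\cap U\mid h(v)=b\}
\]
is independent in $\F_{ab}$. Its covariance matrix is a principal submatrix of $\Gamma(\Sol')$. By \eqref{eq:pinned} and Lemma~\ref{lem:graph}(3), the bound in Lemma~\ref{lem:girth} is at most $9N+Nm^{-3/4}\le10N$. Summing over $a$ and $b$ gives
\begin{equation}\label{eq:conflicts}
\sum_{(x,y)\text{ conflict}}p_xp_y\le10d^2N .
\end{equation}

\emph{Step 2: a random box.} Call $x=(u,a)$ a \emph{$Q$-literal} if $u\in Q$, and write $\pi_x=\pi_u$. Given $j$, keep each $Q$-literal $x$ independently with probability
\[
\frac{\pi_x(j)^2p_x^2}{\pi_x(j)^2p_x^2+m}.
\]
Remove from the lists all $Q$-literals that are not kept. Also remove every literal $y$ that has a conflict $(x,y)$ crossing $j$ in which $x$ is kept. The result is a $j$-box.

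For a solution $h\in\Sol'$, let $X(h)$ be the set of $Q$-literals that $h$ uses. Let $Y_j(h)$ be the set of $Q$-literals $x$ that have a conflict $(x,y)$ crossing $j$ in which $h$ uses $y$. These two sets are disjoint because $h$ is a solution. The box contains $h$ exactly when all of $X(h)$ and none of $Y_j(h)$ is kept. This has probability $e^{-\cost_j(h)}$, where
\[
\cost_j(h)=\sum_{x\in X(h)}\ln\Bigl(1+\frac m{\pi_x(j)^2p_x^2}\Bigr)+\sum_{x\in Y_j(h)}\ln\Bigl(1+\frac{\pi_x(j)^2p_x^2}m\Bigr).
\]
Here $p_x>0$ for all $x\in X(h)$, since $h\in\Sol'$.

\emph{Step 3: averaging over the coordinates.} We sum both terms over all $j\in[m]$. For the first term, $\pi_x$ is a permutation, and for every $R>0$ we have
\[
\sum_{i\ge1}\ln\bigl(1+R^2/i^2\bigr)\le\int_0^\infty\ln\bigl(1+R^2/r^2\bigr)\,\mathrm dr\le4R .
\]
So each $x\in X(h)$ contributes at most $4\sqrt m/p_x$.

For the second term we use $\ln(1+r^2)\le r$ for $r\ge0$. Charge each pair $(x,j)$ with $x\in Y_j(h)$ to a conflict $(x,y)$ that witnesses this. By Lemma~\ref{lem:graph}(2), the ranks $\pi_x(j)$ of the coordinates crossed by one conflict sum to at most $\kappa m$. So a conflict $(x,y)$ is charged at most $\kappa\sqrt m\,p_x$ in total, and it is charged only if $h$ uses $y$.

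Now take the expectation over $h$. There are at most $dN$ literals, so \eqref{eq:conflicts} gives
\[
\sum_{j\in[m]}\E[\cost_j(h)]\le4\sqrt m\,dN+\kappa\sqrt m\sum_{(x,y)\text{ conflict}}p_xp_y\le14\kappa d^2N\sqrt m .
\]
Costs are non-negative and $|J|\ge m/2$. Hence some $j\in J$ has $\E[\cost_j(h)]\le28\kappa d^2N/\sqrt m$. By Jensen's inequality, the expected fraction of $\Sol'$ in the random $j$-box is at least $\exp(-28\kappa d^2N/\sqrt m)$. Some box attains this fraction, and by \eqref{eq:pinned} it contains at least $\delta|\Sol|$ members of $\Sol$.
\end{proof}

It remains to apply Lemma~\ref{lem:cover} recursively. The bound on the number of variables halves at each level, so the exponents form a geometric series.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $m=\lfloor(\log k)/C\rfloor$ and let $n$ be the least multiple of $2^m$ with $n\ge5(k+1)$. For large $k$ we have $2^{Cm}\le n\le7k$. The graph $\G$ from Lemma~\ref{lem:graph} has at most $14k$ vertices and treewidth at least $k$. Deleting a vertex lowers the treewidth by at most one, so $\G$ has a connected subgraph $\G_k$ of treewidth exactly $k$.

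Let the Gaifman graph of $\A$ be a subgraph of $\G_k$, and let $\B$ have universe $B\subseteq[d]$. As $\G$ is bipartite, each tuple of $\A$ has at most two distinct entries. Hence $\Hom(\A,\B)$ is the solution set of an instance on $A$.

Say that a vertex set $U$ has \emph{level} $i$ if the positions of its vertices agree on some $i$ coordinates. By Lemma~\ref{lem:graph}(1), such a set has at most $N_i=2n/2^i$ vertices. Let $T_i\ge1$ be the least number such that every non-empty solution set of an instance on a set of level $i$ has a formula of size at most $T_i$. Put $i^*=\lceil\log m\rceil$. For large $k$ we have $i^*\le m/2$ and $m\le N_{i^*}\le2n/m$. Listing all solutions gives $T_{i^*}\le2N_{i^*}d^{N_{i^*}}$.

Now let $i<i^*$ and consider an instance on a set of level $i$. Apply Lemma~\ref{lem:cover} with $N=N_i$, taking for $J$ the other $m-i$ coordinates. Discard the boxes that contain no solution. The solutions in each remaining box are the product of the solution sets of two instances on sets of level $i+1$. If one of these two vertex sets is empty, we omit that factor. Taking the union over the boxes gives a formula, and so
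\[
T_i\le2^{O(d^2N_i/\sqrt m)}\,(2T_{i+1}+2)\le2^{O(d^2N_i/\sqrt m)}\,T_{i+1}.
\]
Since $\sum_iN_i\le4n$, we conclude that
\[
\log T_0=O\Bigl(\frac{d^2n}{\sqrt m}\Bigr)+O\Bigl(\frac{n\log d}m\Bigr)=O\Bigl(\frac{d^2k}{\sqrt{\log k}}\Bigr).\qedhere
\]
\end{proof}

\section{Conclusions}

For self-join-free queries, the exponent that treewidth $k$ forces on \ctc s depends on the domain. It is linear in $k$ once the domain has size $(32k)^2$. For every fixed domain size $d\ge d_0$ it is $\Theta(k/\sqrt{\log k})$. Since our upper bound uses formulas and our lower bound holds for circuits, sharing subcircuits does not change this order of growth.

Three questions remain open. First, Theorem~\ref{thm:upper} covers the Boolean domain, but our proof of Theorem~\ref{thm:lower} needs a large constant $d_0$. Does Corollary~\ref{cor:tight} hold for all $d\ge2$? Second, our two bounds do not match when $d$ grows with $k$, and it would be interesting to know the optimal dependence on both parameters. Third, the boxes in Lemma~\ref{lem:cover} may overlap, and we only prove that they exist. Can the bound of Theorem~\ref{thm:upper} be attained by circuits whose unions are disjoint, and can such circuits be constructed within the same bound on the running time?

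\end{document}
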